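# Policy Improvement Without Discounting: An Exact Characterization for LTL Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which policy improvement rules are valid without discounting. We consider Markov decision processes (MDPs) with finitely many actions, arbitrary measurable state spaces, and linear temporal logic (LTL) objectives. A rule updates the action distribution at each state from the action values at that state. We prove that a rule never lowers the satisfaction probability in any such MDP if and only if its one-step gain is nonnegative and, at values bounded away from zero, its squared Hellinger step is bounded by the gain in a convex potential. On finite reachability MDPs, the same condition characterizes the rules that cannot delay success by an unbounded factor. Greedy updates, fixed-rate mixing, and ratio clipping violate the condition. Positive switching margins and natural policy gradient steps satisfy it. We also prove that every rule based on a bounded number of fresh success bits satisfies it, provided that the rule never lowers the mean reward of a Bernoulli bandit. This yields a model-free policy iteration that converges monotonically for co-safe LTL on every state space, without an efficiency guarantee. For every other LTL formula, convergence from simulator access is impossible already on countable MDPs.

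**Index Terms.** Markov decision processes, policy iteration, reachability analysis, reinforcement learning, temporal logic.

## I. Introduction

Reinforcement learning for linear temporal logic (LTL) aims to maximize the probability that an unknown stochastic system satisfies a specification. For co-safe LTL (sc-LTL) [2], this is an undiscounted reachability probability on a product MDP [3]. Xuan and Wang [1] showed that policy iteration can optimize this probability directly. Their argument rests on an improvement lemma: in a finite MDP, switching only to strictly better actions never lowers the reachability probability.

Existing guarantees of this kind cover particular updates on restricted models. The lemma of [1] requires finitely many states and exact action values. The learning methods of [4], [5] and the undiscounted policy gradient analysis of [6] also concern finite MDPs. The improvement bounds behind conservative and trust-region methods [7], [8] degenerate as the discount factor tends to one, and their average-reward counterpart assumes ergodicity [9].

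Control systems, however, usually have infinitely many states. There an update can look better at every state and still postpone success forever, a difficulty known since the early work on gambling and total reward [10], [11]. Established remedies restrict attention to well-behaved policies [12], or mix in value iteration and give up monotone improvement [13]. They do not say which updates preserve the improvement theorem.

We answer this question for finite action sets and rules that act state by state.

1. **A characterization (Theorem 1).** A rule preserves or increases the satisfaction probability in all MDPs, for all LTL objectives, exactly when it satisfies two one-state inequalities. One says that the gain is nonnegative. The other is a Hellinger trust region whose size shrinks with the gain in a convex potential. The same inequalities are necessary and sufficient for a bounded slowdown in finite reachability MDPs.
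2. **Sampling supplies the trust region (Theorem 2).** If a rule uses a bounded number of success bits, drawn afresh at every visit, the first inequality implies the second. Improvement in Bernoulli bandits then implies exact improvement for every LTL objective on every state space.
3. **Convergence and its limit (Theorems 3 and 4).** Such improvement steps converge to the optimal value for sc-LTL under a further one-state condition. No simulator-based method converges on all countable MDPs for a formula that is not co-safe.

Several tools come from earlier work. The link between Hellinger sums and path laws is due to Kakutani [14] and Kabanov, Liptser, and Shiryaev [15], and Lemma 1 is a variant of a known chain rule [16]. We construct the potential by the extremal-function method of [10], [17]. Rules that improve in every bandit are studied under the name *expediency* [18], and our example of one has the replicator form of [19]. To our knowledge, the characterization and the transfer from arbitrary bounded-sample rules to undiscounted MDPs are new.

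## II. Preliminaries

This section fixes the model and the class of updates.

**Definition 1.** An MDP is a tuple $(S,A,T,\Omega)$, where

- $S$ is a measurable space;
- $A=\{1,\dots,m\}$ is the action set, with $m\ge2$;
- $T(\cdot|s,a)$ is a transition kernel;
- the objective $\Omega\subseteq S^{\mathbb N}$ is measurable, and $s_0s_1\cdots\in\Omega$ if and only if $s_1s_2\cdots\in\Omega$.

It is a *reachability MDP* if $\Omega$ is the event of eventually staying in an absorbing measurable set $Z$.

The product of a labeled system with a deterministic Rabin automaton puts every LTL objective in this form. For sc-LTL, the product with a finite automaton gives a reachability MDP [2], [3].

A policy is a measurable map $s\mapsto\pi(\cdot|s)\in\Delta(A)$ unless stated otherwise. Define
$$V^\pi(s)=\mathbb P^\pi_s(\Omega),\qquad Q^\pi(s,a)=\int V^\pi(s')\,T(ds'|s,a).$$
Then $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$. Let $V^\star$ be the supremum of the satisfaction probability over all history-dependent policies. In a reachability MDP, write $V^\pi_n(s)=\mathbb P^\pi_s(s_n\in Z)$.

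**Definition 2.** Fix a nonempty Borel set $\mathcal P\subseteq\Delta(A)$, such as the whole simplex or the point masses. A *rule* is a Borel map $\Phi:\mathcal P\times[0,1]^A\to\mathcal P$. It updates a $\mathcal P$-valued policy by
$$\pi^+(\cdot|s)=\Phi\big(\pi(\cdot|s),Q^\pi(s,\cdot)\big).$$
The rule is *sound* if $V^{\pi^+}\ge V^\pi$ at every state, for every MDP and every such policy.

For an input $(p,q)$ we write
$$p^+=\Phi(p,q),\qquad v=p\cdot q,\qquad g=p^+\!\cdot q-v,$$
$$h=h(p,p^+)=1-\sum_a\sqrt{p_ap_a^+}=\tfrac12\sum_a\Big(\sqrt{p_a^+}-\sqrt{p_a}\Big)^2.$$
Thus $g$ is the one-step gain and $h\in[0,1]$ is the squared Hellinger distance.

## III. Motivation

The next example shows that a positive gain at every state does not make an update sound.

**Example 1.** Let $S=(0,1)\cup\{z,f\}$, with $z$ and $f$ absorbing and $Z=\{z\}$. At $s\in(0,1)$, action *stop* leads to $z$ with probability $s$ and to $f$ otherwise. Action *wait* leads to $(1+s)/2$.

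The policy $\pi$ that always stops has $V^\pi(s)=s$, so waiting is strictly better everywhere. The greedy update waits forever and has value zero. The next greedy update returns to $\pi$. Policy iteration therefore cycles, although $V^\star=1$ on $(0,1)$ and no ties occur.

Examples of this type are classical [10], [11]. The failure also has a finite counterpart. Keep only $L$ successive states and force a stop at the last one. The greedy update now improves the value, as [1] guarantees, but it takes $L$ steps to do what $\pi$ did in one.

In both versions, a bounded total gain pays for arbitrarily many large changes of action. We will show that this imbalance, suitably measured, is the only obstruction.

## IV. Methodology

We first list the rules to be classified and then give a model-free iteration. All guarantees are proved in Sec. V.

### A. Improvement Rules

Let $\kappa\in(0,1)$ and $\lambda>0$, and break ties by a fixed measurable convention.

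- **Margin $\delta\ge0$.** Move to a maximizing action if $\max_aq_a>v+\delta$, and keep $p$ otherwise. This is the update of [1], whose convergence theorem takes $\delta=0$.
- **Mixing.** Take $(1-\kappa)p$ plus $\kappa$ times the output of the margin-zero rule. This is a fixed-rate form of [7].
- **Clipping.** Maximize $p'\cdot q$ subject to $|p'_a-p_a|\le\kappa p_a$. This is a state-by-state form of the update in [20].
- **Mirror step.** Maximize $\lambda p'\cdot q-D_\alpha(p',p)$, where $D_\alpha$ is the Bregman divergence of $\sum_a\phi(p_a)$ with $\phi''(x)=x^{\alpha-2}$. Here $\mathcal P$ is the interior of the simplex for $\alpha\le1$, and the whole simplex for $\alpha>1$. The case $\alpha=1$ is the natural policy gradient step $p_a^+\propto p_ae^{\lambda q_a}$. The case $\alpha=2$ is the Euclidean projected step.

These rules read $q$ exactly. A model-free rule sees only samples.

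**Definition 3.** An *$N$-sample rule* has the form $\Phi(p,q)=\mathbb E\,w(p,Y)$. Here $Y\in\{0,1\}^{A\times N}$ has independent entries $Y_{a,i}\sim\mathrm{Bernoulli}(q_a)$, and $w(p,y)\in\Delta(A)$ is Borel in $p$.

Adaptive sampling with at most $N$ bits per action is included. A bit can be the outcome of a terminating rollout. With an exact critic, it can also be a coin of bias $V^\pi(s')$, where $s'\sim T(\cdot|s,a)$. The policy $\pi^+$ is executed by drawing fresh bits at every visit.

One example is **resampling**: draw $a\sim p$, keep it if its bit is one, and otherwise draw again from $p$. This gives
$$p_a^+=p_a(1+q_a-v),\qquad g=\sum_ap_a(q_a-v)^2\ge0.\tag{1}$$

### B. Model-Free Policy Iteration

Consider a reachability MDP. Let $E$ consist of $Z$ and any known absorbing failure states. Call a policy *terminating* if it reaches $E$ almost surely from every state.

A terminating initial policy is always available. Add an action $\bot$ that leads from $S\setminus Z$ to an absorbing failure state. Let $\pi_0$ choose $\bot$ with probability $1-\gamma$, for any fixed $\gamma\in(0,1)$, and choose uniformly otherwise. The extra action does not change $V^\star$. It serves the purpose of the clamp set in [1], and $V^{\pi_0}$ is the discounted surrogate value of the uniform policy. On the real system, replacing $\bot$ by an ordinary action cannot lower the success probability.

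**Algorithm 1: ACT$(k,s)$**

```
Require: simulator; sets Z and E; terminating full-support policy π_0
1: if k = 0 then return a ~ π_0(·|s)
2: a ← ACT(k−1, s);  x ~ T(·|s, a)
3: while x ∉ E do  x ~ T(·|x, ACT(k−1, x))
4: if x ∈ Z then return a  else return ACT(k−1, s)
```

## V. Convergence Analysis

The analysis uses two conditions on a rule. Neither refers to an MDP.

- **(PI1)** $g\ge0$ for every $(p,q)$.
- **(PI2)** For every $c\in(0,1)$ there is a convex nondecreasing function $\psi_c:[0,1]\to\mathbb R$ such that
$$h\le\sum_ap_a^+\psi_c(q_a)-\psi_c(v)\qquad\text{whenever }v\ge c.\tag{2}$$

**Remark 1.** A linear potential turns (2) into $h\le Cg$. Curvature also lets a rule move when the action values are spread out. The function $\psi_c$ is bounded, but it may jump at $1$.

### A. Sufficiency

We begin by comparing the path laws of two policies.

**Lemma 1.** Let $\mu,\nu$ be time-dependent Markov policies, and put $h_t=h(\mu_t(\cdot|s_t),\nu_t(\cdot|s_t))$. Every path event $\mathcal E$ satisfies
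$$|\mathbb P_s^\mu(\mathcal E)-\mathbb P_s^\nu(\mathcal E)|\le4\Big(\mathbb E^\mu_s\sum_{t\ge0}h_t\Big)^{1/2}.$$

*Proof.* Let $b=\mathbb E^\mu_s\sum_th_t$. Under $\mu$, define
$$M_n=\prod_{t<n}\sqrt{\nu_t(a_t|s_t)/\mu_t(a_t|s_t)}.$$
The conditional mean of $M_{t+1}$ is $M_t(1-h_t)$, and $M_t^2$ is a supermartingale. Let $\tau$ be the first time with $M_\tau>2$. Then $\mathbb EM_{n\wedge\tau}\ge1-2b$ and $\mathbb EM_{n\wedge\tau}^2\le1$. Hence $\mathbb E(1-M_{n\wedge\tau})^2\le4b$.

If $\mathcal E$ depends on the first $n$ steps, then $\mathbb P_s^\nu(\mathcal E)\ge\mathbb E_s^\mu[M_n^2\mathbf 1_{\mathcal E}]$. Therefore
$$\mathbb P_s^\mu(\mathcal E)-\mathbb P_s^\nu(\mathcal E)\le\mathbb E(1-M_n^2)_+\le2\,\mathbb E|1-M_{n\wedge\tau}|\le4\sqrt b.$$
Taking complements gives the other direction. These events form a generating algebra, so the bound extends to all events. ∎

**Lemma 2.** A rule satisfying (PI1) and (PI2) is sound. Moreover, suppose that $V^\pi_n\ge V^\pi-\eta$ at all states of a reachability MDP. Then, for every $c\in(0,1)$ and integer $K\ge1$,
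$$V^{\pi^+}_{Kn}\ge V^\pi-\eta-c-4\sqrt{B_c/K},\qquad B_c=\psi_c(1)-\psi_c(0).\tag{3}$$

*Proof.* We bound the total Hellinger cost and then compare $\pi^+$ with a policy that switches back to $\pi$.

Fix $c$. By (PI1), $X_t=V^\pi(s_t)$ is a submartingale under $\pi^+$. Put
$$h_c(s)=h\big(\pi(\cdot|s),\pi^+(\cdot|s)\big)\,\mathbf 1\{V^\pi(s)\ge c\}.$$
Jensen's inequality gives the first step in
$$\mathbb E^{\pi^+}[\psi_c(X_{t+1})\mid s_t]\ge\sum_a\pi^+(a|s_t)\,\psi_c(Q^\pi(s_t,a))\ge\psi_c(X_t)+h_c(s_t).$$
The second step is (2) when $X_t\ge c$. When $X_t<c$, it follows from convexity, monotonicity, and (PI1). Summing over time,
$$\mathbb E_s^{\pi^+}\sum_{t\ge0}h_c(s_t)\le B_c.\tag{4}$$

Let $\pi^c$ equal $\pi$ on $\{V^\pi\ge c\}$ and $\pi^+$ elsewhere. Its squared Hellinger distance from $\pi^+$ at $s$ is $h_c(s)$. Under $\pi$, the probability of visiting $\{V^\pi<c\}$ and also satisfying $\Omega$ is at most $c$, by the strong Markov property. The laws of $\pi$ and $\pi^c$ agree on paths that avoid this set. Thus $V^{\pi^c}\ge V^\pi-c$, and in a reachability MDP also $V_n^{\pi^c}\ge V_n^\pi-c$.

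Now follow $\pi^+$ for $j$ steps and $\pi^c$ afterwards. The satisfaction probability is
$$\mathbb E_s^{\pi^+}V^{\pi^c}(s_j)\ge V^\pi(s)-c.$$
By Lemma 1,
$$V^{\pi^+}(s)\ge V^\pi(s)-c-4\Big(\mathbb E_s^{\pi^+}\sum_{t\ge j}h_c(s_t)\Big)^{1/2}.$$
Let $j\to\infty$, using (4), and then let $c\to0$. This proves soundness.

For (3), choose $j<K$ such that the block $jn\le t<(j+1)n$ contributes at most $B_c/K$ to (4). Use $\pi^c$ in this block and $\pi^+$ at all other times. This policy is in $Z$ at time $(j+1)n$ with probability at least $V^\pi(s)-\eta-c$. Lemma 1 gives (3). ∎

### B. Necessity

Throughout this subsection, assume (PI1) and fix $c\in(0,1)$. We show that either a potential exists or the inputs of the rule can be assembled into a counterexample.

A *value tree* is a finite rooted tree whose nodes have labels in $[0,1]$. Each inner node carries two distributions, $P$ and $P^+$, on its children, and is of one of two types.

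- At a *chance node*, $P=P^+$ and the label is the mean of the children's labels.
- At a *decision node* with input $(p,q)$, the label is $p\cdot q$. There is one child for each action $a$, labeled $q_a$, and $P=p$, $P^+=p^+$.

We also write $P$ and $P^+$ for the induced laws of the path from the root to a leaf. The labels form a martingale under $P$ and a submartingale under $P^+$.

A decision node with label at least $c$ has *cost* $h(p,p^+)$. All other nodes have cost zero. The cost of a tree is the $P^+$-expected sum of the costs on its path. Let $W(v)$ be the supremum of the costs of trees with root label $v$.

**Lemma 3.** If $W$ is bounded, then a potential $\psi_c$ satisfying (2) exists.

*Proof.* Joining two trees at a chance node shows that $W$ is concave. Joining trees at a decision node gives
$$W(v)\ge h+\sum_ap_a^+W(q_a)\qquad(v\ge c).$$
Let $B=\sup W$ and $\chi(x)=Bx/c-W(x)$. Then $\chi$ is convex, $\chi(0)\le0$, and $\chi\ge0$ on $[c,1]$.

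Set $\psi_c=\max(\chi,0)$. This function is convex, nonnegative, and zero at $0$, so it is nondecreasing. It dominates $\chi$ and equals $\chi$ on $[c,1]$. For $v\ge c$,
$$\sum_ap_a^+\psi_c(q_a)-\psi_c(v)\ge\frac Bc\,g+W(v)-\sum_ap_a^+W(q_a)\ge h.\qquad∎$$

When $W$ is unbounded, we can distinguish $P^+$ from $P$ while barely changing the label.

**Lemma 4.** Suppose that $W$ is unbounded. For every $\varepsilon\in(0,1)$ there are a tree with root label $v\ge c$ and a set $G$ of leaves such that
$$P^+(G)\ge1-\varepsilon,\qquad P(G)\le\varepsilon,$$
and all labels in $G$ are within $\varepsilon$ of $v$. The trees can be chosen so that one of the following holds for all $\varepsilon$:

(i) $v=1$;

(ii) $v$ and all labels in $G$ are less than $1$.

*Proof.* We first reduce the claim to finding paths of large cost. Let $H(y)$ be the total cost on the path to a leaf $y$. Since $(1-h)e^h\le1$, induction on the depth gives
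$$\sum_y\sqrt{P(y)P^+(y)}\,e^{H(y)}\le1.$$
Put $D=\log(2/\varepsilon)$. If $H\ge D$ on a set $\mathcal Y$ of leaves, then $\sum_{y\in\mathcal Y}\min(P(y),P^+(y))\le\varepsilon/2$. The set $G=\{y\in\mathcal Y:P(y)\le P^+(y)\}$ therefore has $P(G)\le\varepsilon/2$ and $P^+(\mathcal Y\setminus G)\le\varepsilon/2$. It suffices to find such a set $\mathcal Y$ with the required labels and $P^+(\mathcal Y)\ge1-\varepsilon/2$.

*Case (i): some input has $v=1$ and $h>0$.* By (PI1), both $p$ and $p^+$ are supported on actions with $q_a=1$. Repeat this decision node at the children labeled $1$, to depth $\lceil D/h\rceil$. Take $\mathcal Y$ to be the leaves labeled $1$.

*Case (ii): no such input exists.* Every node of positive cost now has its label in $[c,1)$. Fix an integer $J\ge32/\varepsilon^3$ and take a tree of cost greater than $2J(D+1)$. Replace it by its subtree of largest cost, and call that cost $B$. Every subtree then has cost at most $B$.

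All probabilities below are under $P^+$. If $\kappa_t$ is the cost at depth $t$, then
$$\mathbb EH^2\le2\,\mathbb E\sum_t\kappa_t\sum_{t'\ge t}\kappa_{t'}\le2B^2.$$
The Paley–Zygmund inequality gives $P^+(H>B/2)\ge1/8$.

For $0\le j\le J$, let $t_j$ be the first depth at which the accumulated cost, including the current node, exceeds $j(D+1)$. Each $t_j$ is finite with probability at least $1/8$. The node at $t_j$ has positive cost, so its label is in $[c,1)$. Node costs are at most one. Hence the cost on $[t_j,t_{j+1})$ exceeds $D$ whenever $t_{j+1}$ is finite.

Let $X_j$ be the label at $t_j$, or the leaf label if $t_j=\infty$. This is a submartingale in $[0,1]$, so
$$\mathbb E(X_{j+1}-X_j)^2\le\mathbb EX_{j+1}^2-\mathbb EX_j^2.$$
Consequently, the variables
$$R_j=(X_{j+1}-X_j)^2+\mathbf 1\{t_j<\infty=t_{j+1}\}$$
satisfy $\sum_{j<J}\mathbb ER_j\le2$. There are thus an index $j<J$ and a node $x$, reached at time $t_j$ with positive probability, such that $\mathbb E[R_j\mid x]\le16/J$.

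Take the subtree at $x$ and cut it at $t_{j+1}$. Let $\mathcal Y$ be the cut nodes whose labels are within $\varepsilon$ of the label of $x$. Outside $\mathcal Y$ we have $R_j\ge\varepsilon^2$. Hence $P^+(\mathcal Y)\ge1-16/(J\varepsilon^2)\ge1-\varepsilon/2$. ∎

Chaining these trees gives the main result.

**Theorem 1.** For any rule, the following are equivalent.

(a) Conditions (PI1) and (PI2) hold.

(b) The rule is sound.

(c) $V^{\pi^+}\ge V^\pi$ for every $\mathcal P$-valued policy in every countable reachability MDP.

(d) For every $\varepsilon>0$ there are $\eta>0$ and an integer $K\ge1$ such that, for every finite reachability MDP, every $\mathcal P$-valued policy, and every $n\ge1$,
$$V_n^\pi\ge V^\pi-\eta\ \text{ on }S\quad\Longrightarrow\quad V^{\pi^+}_{Kn}\ge V^\pi-\varepsilon\ \text{ on }S.$$

Furthermore, suppose that (PI1) holds and (PI2) fails at $c$. Then for every $\varepsilon>0$ there are a countable reachability MDP, a policy, and a state with $V^\pi(s)\ge c$ and $V^{\pi^+}(s)\le\varepsilon$.

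*Proof.* Lemma 2 shows that (a) implies (b) and (d), and (b) contains (c). Either (c) or (d) implies (PI1): apply it to a single decision state at which action $a$ succeeds with probability $q_a$ and otherwise fails. It remains to refute (c) and (d) when (PI1) holds and (PI2) fails at some $c$. In that case $W$ is unbounded, by Lemma 3.

*First, we select the trees.* Fix $\varepsilon\in(0,1/2)$. Take trees from Lemma 4 with parameters $\varepsilon_i\to0$, root labels $v_i$, and leaf sets $G_i$. Define $\beta(u,w)=(u-w)/(1-w)$ for $u>w$, and $\beta(u,w)=0$ otherwise. Let $\beta_i$ be the maximum of $\beta(u,v_{i+1})$ over the labels $u$ in $G_i$. We claim that, after passing to a subsequence and reindexing,
$$\sum_i(\varepsilon_i+\beta_i)\le\varepsilon.\tag{5}$$

In case (i), every $\beta_i$ is zero. In case (ii), we may assume $v_i\to v_*$. If $v_*<1$, then
$$\beta_i\le\frac{\varepsilon_i+|v_i-v_{i+1}|}{1-v_{i+1}},$$
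and a sufficiently sparse subsequence works. If $v_*=1$, choose each $v_{i+1}$ above the finitely many labels in $G_i$. Then $\beta_i=0$ again.

*Second, we build the MDP.* Its states are the nodes of all the trees, an absorbing target $z$ labeled $1$, and an absorbing failure state $f$ labeled $0$. At a decision node, action $a$ leads to child $a$, and $\pi$ plays $p$. Elsewhere the action has no effect, and chance nodes use their given distributions. A leaf of tree $i$ with label $u$ moves as follows.

- Outside $G_i$, it moves to $z$ with probability $u$, and otherwise to $f$.
- In $G_i$ with $u\le v_{i+1}$, it moves to the next root with probability $u/v_{i+1}$, and otherwise to $f$.
- In $G_i$ with $u>v_{i+1}$, it moves to $z$ with probability $\beta(u,v_{i+1})$, and otherwise to the next root.

Each of these moves preserves the mean label. Under $\pi$, the label is therefore a bounded martingale. Since $P(G_i)\le1/2$, the process is absorbed almost surely from every state. It follows that $V^\pi$ equals the label everywhere. In particular, $Q^\pi=q$ at every decision node, so $\pi^+$ traverses each tree according to $P^+$.

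Under $\pi^+$, the probability of entering $z$ from tree $i$ is at most $\varepsilon_i+\beta_i$. At the first root, (5) gives $V^{\pi^+}\le\varepsilon$, whereas $V^\pi\ge c$. This proves the final assertion and refutes (c).

*Third, we truncate the MDP.* Suppose that (d) holds for accuracy $c/2$, with constants $\eta$ and $K$. Carry out the construction with $\varepsilon<\min(\eta,c/2)$. Keep the first $2K+1$ trees and treat $G_{2K+1}$ as empty. Insert chance nodes with one child so that crossing any tree, including the move from its leaf, takes the same number $L$ of steps. The labels are still the values of $\pi$.

Set $n=2L$. From any state, $\pi$ is absorbed within $n$ steps with probability at least $1-\varepsilon$, so $V_n^\pi\ge V^\pi-\eta$. Starting at the first root, only the first $2K$ trees can be completed within $Kn$ steps. At that root,
$$V_{Kn}^{\pi^+}\le\varepsilon<c/2\le V^\pi-c/2,$$
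which contradicts (d). ∎

For deterministic policies, the characterization says that a switching margin is necessary, with one exception.

**Corollary 1.** Let $\mathcal P$ be the set of point masses. A rule is sound if and only if both of the following hold.

- It never switches to an action of lower value.
- For every $c\in(0,1)$ there is $\delta>0$ such that each switch from value $v\ge c$ to value $v'$ has $v'\ge v+\delta$ or $v<v'=1$.

*Proof.* The first condition is (PI1). A switch has $h=1$, so (2) reads $\psi_c(v')-\psi_c(v)\ge1$. A bounded convex nondecreasing function is uniformly continuous on $[c,1)$, which gives necessity. For sufficiency, take $\psi_c(x)=x/\delta+\mathbf 1\{x=1\}$. ∎

**Corollary 2.** The margin rule is sound exactly when $\delta>0$. For any $\lambda>0$, the mirror step is sound exactly when $\alpha\le1$. Mixing and clipping are unsound for every $\kappa\in(0,1)$.

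*Proof.* A positive margin gives $h\le g/\delta$. For $\alpha\le1$ we have $\phi''(x)\ge1/x$ on $(0,1]$. Comparing the maximizer with $p'=p$ then gives
$$\lambda g\ge D_\alpha(p^+,p)\ge\mathrm{KL}(p^+\|p)\ge2h.$$
In both cases a linear potential works.

Conversely, (2) and convexity imply that a sound rule has a constant $C$ with
$$h\le C\sum_ap_a^+\big(q_a-\tfrac12\big)_+\qquad\text{whenever }v=\tfrac12.\tag{6}$$
Take $p=(1,0,\dots,0)$ and $q=(\frac12,\frac12+t,0,\dots,0)$. Margin zero and mixing give $p_1^+<1$. So does the mirror step with $\alpha>1$, because $D_\alpha(\cdot,p)$ has derivative zero at $p$. Then $h\ge(1-p_1^+)/2$, while the sum in (6) is at most $t(1-p_1^+)$. Thus (6) fails as $t\to0$.

For clipping, take $p=(\frac12,\frac12,0,\dots,0)$ and $q=(\frac12-t,\frac12+t,0,\dots,0)$. Now $h$ is a positive constant and the sum in (6) is at most $t$. ∎

**Remark 2.** Corollary 2 is consistent with [1, Lemma 3], which assumes a finite state space. For that setting, statement (d) adds that the margin-zero rule gives no uniform control on how long the next policy takes to succeed. Every positive margin gives such control.

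### C. Sample-Based Improvement

We now show that a bounded sample budget makes (PI2) automatic.

**Theorem 2.** An $N$-sample rule is sound if and only if it satisfies (PI1). In that case, (2) holds for all $v\in[0,1]$ with the single potential $\psi(x)=C(x+x^2)$, where $C$ depends only on $m$ and $N$.

*Proof.* Necessity follows from Theorem 1. Assume (PI1), fix $p$, and order the actions so that $p_1\ge\dots\ge p_m$. Write
$$d_a(q)=p_a^+-p_a,\qquad\xi_a=q_a-v,\qquad\sigma^2=\sum_ap_a\xi_a^2,\qquad\Gamma=g+\sum_ap_a^+\xi_a^2.$$
Constants $C$ depend only on $m$ and $N$ and may change between lines. We prove $h\le C\sigma^2$ and $\sigma^2\le C\Gamma$, in three steps.

*First, we bound the coefficients of $d_a$.* Let $q_a=\frac12-t$, with all other entries equal to $\frac12$. Since $\sum_bd_b=0$, (PI1) reads $-td_a\ge0$. Letting $t\downarrow0$ gives $p_a^+\le p_a$ at $q=(\frac12,\dots,\frac12)$. There every outcome $y$ has probability $2^{-mN}$, so
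$$w_a(p,y)\le2^{mN}p_a\qquad\text{for all }y.\tag{7}$$
Use the variables $q_1$ and $x_b=q_b-q_1$ for $b\ge2$. Then $d_a$ is a polynomial of degree at most $mN$ whose coefficients are bounded by $Cp_a$. Also, $g=\sum_{b\ge2}d_bx_b$.

*Second, we show that for all $q\in[0,1]^A$,*
$$|d_a|\le C\sqrt{p_a}\;r,\qquad r=\sum_{b\ge2}\sqrt{p_b}\,|x_b|.\tag{8}$$
We use downward induction on $a=m,\dots,2$. The case $p_a=0$ follows from (7). Otherwise, consider the box
$$q_1\in[\tfrac14,\tfrac34],\qquad x_2=\dots=x_a=0,\qquad|x_b|\le\tfrac1{4m}\quad(b>a).$$
On this box, $r\le\sqrt{p_a}/4$. Take a point of the box and change $x_a$ to $t\in[-\frac14,\frac14]$. Condition (PI1), the coefficient bound, and the induction hypothesis give
$$0\le d_at+Cp_at^2+Cr\big(r+\sqrt{p_a}\,|t|\big),$$
where $d_a$ and $r$ are evaluated before the change. Choose $t=\pm r/\sqrt{p_a}$ if $r>0$, and let $t\to0$ from both sides if $r=0$. This proves (8) on the box.

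To extend the bound, let $d_a^{(b)}$ be the polynomial $d_a$ with $x_2,\dots,x_{b-1}$ set to zero, for $2\le b\le m+1$. The bound on the box shows that $d_a^{(m+1)}$ vanishes identically. For $a<b\le m$, it shows that $|d_a^{(b)}|\le C\sqrt{p_ap_b}$ on a fixed box with nonempty interior in the remaining variables. All norms on polynomials of bounded degree are equivalent, so the coefficients of $d_a^{(b)}$ are bounded by $C\sqrt{p_ap_b}$. For $b\le a$, the same coefficient bound follows from the first step and $p_a\le p_b$. Finally,
$$d_a=\sum_{b=2}^m\big(d_a^{(b)}-d_a^{(b+1)}\big).$$
The $b$th term consists of the monomials of $d_a^{(b)}$ that contain $x_b$, so its absolute value is at most $C\sqrt{p_ap_b}\,|x_b|$. This completes the induction. The case $a=1$ follows from $d_1=-\sum_{a\ge2}d_a$.

Since $\sqrt{p_b}\,|x_b|\le\sqrt{p_b}\,|\xi_b|+\sqrt{p_1}\,|\xi_1|\le2\sigma$, we obtain
$$|d_a|\le C\sqrt{p_a}\,\sigma,\qquad h\le\tfrac12\sum_{a:p_a>0}d_a^2/p_a\le C\sigma^2.\tag{9}$$

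*Third, we show that $\sigma^2\le C\Gamma$.* For a constant $\theta\in(0,1)$ chosen below, split the actions into
$$A_+=\{a:\xi_a>\theta\},\qquad A_0=\{a:|\xi_a|\le\theta\},\qquad A_-=\{a:\xi_a<-\theta\}.$$

Suppose that $A_+$ is nonempty, so that $v+\theta<1$. Let $U=\{a:\xi_a\ge\theta/2\}$, and let $y^U$ be the outcome with all bits one on $U$ and all bits zero elsewhere. We have $q_a\ge\theta/2$ on $U$ and $1-q_a\ge\theta/2$ off $U$. Hence $y^U$ has probability at least $(\theta/2)^{mN}$. Applying (PI1) to the indicator vector of $U$ gives $\sum_{a\in U}w_a(p,y^U)\ge p(U)$. Therefore
$$\Gamma\ge(\theta/2)^2p^+(U)\ge(\theta/2)^{mN+2}\,p(A_+).\tag{10}$$
The resulting bound on $p(A_+)$ is trivial if $A_+$ is empty.

Let $\sigma_0^2=\sum_{A_0}p_a\xi_a^2$. By (9), there is a constant $C_0\ge1$, independent of $\theta$, with $\sum_{A_0}|d_a\xi_a|\le C_0\sigma\sigma_0$. Thus $\sigma_0^2\le\Gamma+\theta C_0\sigma\sigma_0$, and so
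$$\sigma_0\le\sqrt\Gamma+\theta C_0\sigma.\tag{11}$$

For $A_-$, the identity $g=\sum_ad_a\xi_a$ gives
$$\sum_{A_-}p_a|\xi_a|=g+\sum_{A_-}p_a^+|\xi_a|-\sum_{A_0\cup A_+}d_a\xi_a\le\frac\Gamma\theta+C_0\sigma\sigma_0+p(A_+).$$
Adding the contributions of the three sets, and using $|\xi_a|\le1$ and $\sigma_0\le\sigma$, yields
$$\sigma^2\le\Gamma/\theta+2p(A_+)+(1+C_0)\sigma\sigma_0.$$
Choose $\theta=1/(2C_0(1+C_0))$. By (10) and (11), $\sigma^2/2\le C\Gamma+C\sigma\sqrt\Gamma$. Hence $\sigma^2\le C\Gamma$.

Combining this with (9) gives $h\le C\Gamma$. Since
$$\sum_ap_a^+(q_a+q_a^2)-(v+v^2)=\Gamma+2vg\ge\Gamma,$$
the stated potential satisfies (2). Soundness follows from Theorem 1. ∎

**Remark 3.** The conclusion $V^{\pi^+}\ge V^\pi$ has no error term, and $N$ does not depend on the horizon, the state space, or any action gap. It concerns the policy that draws fresh bits at each visit, not a table frozen after one draw. Randomized policies are needed: by (7), a sound $N$-sample rule cannot change a deterministic policy.

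### D. Convergence of Policy Iteration

Let $\pi_{k+1}$ be the update of $\pi_k$ by a rule $\Phi_k$. We use a third one-state condition, similar to the greedification conditions of [21].

- **(PI3)** For every initial distribution $p_0=\pi_0(\cdot|s)$ and every componentwise nondecreasing sequence $q_k\to q$, the recursion $p_{k+1}=\Phi_k(p_k,q_k)$ satisfies $p_k\cdot q_k\to\max_aq_a$.

**Theorem 3.** Consider any reachability MDP.

(a) If each $\Phi_k$ is sound and (PI3) holds, then $V^{\pi_k}(s)\uparrow V^\star(s)$ for every $s$. This applies to natural policy gradient with any fixed $\lambda>0$ and to resampling, from any full-support policy.

(b) Every call of Algorithm 1 halts almost surely. Its output law is a stationary policy $\pi_k$, and $V^{\pi_k}(s)\uparrow V^\star(s)$ for every $s$.

*Proof.* (a) By soundness, $V^{\pi_k}$ increases to a function $V_\infty\le V^\star$. The action values also increase, so (PI3) and monotone convergence give
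$$V_\infty(s)=\max_a\int V_\infty(s')\,T(ds'|s,a).$$
Thus $V_\infty(s_t)$ is a supermartingale under every history-dependent policy. Since $V_\infty=1$ on $Z$, every such policy has $\mathbb P_s(s_n\in Z)\le V_\infty(s)$ for all $n$. Hence $V_\infty=V^\star$.

For natural policy gradient, $p_k(a)\propto p_0(a)\exp(\lambda\sum_{j<k}q_j(a))$, which concentrates on the maximizers of $q$. For resampling, full support is preserved and $p_k\cdot q_k$ increases to a limit $v$. If some $q_a>v$, then (1) makes $p_k(a)$ eventually grow geometrically, which is impossible. Both rules therefore satisfy (PI3). They are sound by Corollary 2 and Theorem 2.

(b) Suppose that level $k-1$ halts and that $\pi_{k-1}$ is terminating. Then the rollout at level $k$ ends almost surely, and the output law is given by (1). The potential of Theorem 2 works for all $v$, so (4) holds without the indicator in $h_c$. Following $\pi_k$ for $j$ steps and then $\pi_{k-1}$ terminates almost surely. Lemma 1 with $j\to\infty$ shows that $\pi_k$ terminates as well. Induction and part (a) finish the proof. ∎

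**Remark 4.** The nested rollouts make Algorithm 1 expensive, and we claim no efficiency bound. Sparse sampling with a growing horizon [22] also converges on arbitrary state spaces. Theorem 3 additionally gives stationary policies whose values never decrease at any state.

Soundness covers all of LTL, whereas Theorem 3 covers sc-LTL. This restriction cannot be removed by any algorithm.

Call a formula *co-safe* if each satisfying word has a finite prefix all of whose extensions satisfy it. A *planner* is a randomized procedure, possibly with memory, that selects each action after almost surely finitely many simulator calls. Each call reveals a successor and its label. A sequence of planners is *consistent* for $\varphi$ if its satisfaction probabilities converge to the optimum on every countable labeled MDP.

**Theorem 4.** An LTL formula has a consistent sequence of planners if and only if it is co-safe. If it is not co-safe, then for every sequence of planners there is a countable deterministic MDP with optimum one on which every planner in the sequence has value zero.

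*Proof.* For a co-safe formula, run Algorithm 1 on the product MDP with the extra action $\bot$.

Otherwise, there is a satisfying word $w$ such that, for each $n$, some violating word $w^n$ agrees with $w$ on its first $n$ letters. Let the states be the finite binary strings, starting from the empty string. Each of two actions appends its own bit, and any further actions duplicate one of these. Choose a sequence $k(i)$ in which every planner index occurs infinitely often.

We construct labelings $\Lambda_i$ and nested strings $x_i$ of length $i$. Under $\Lambda_i$, every branch through $x_i$ will read $w$, and every other branch will violate $\varphi$. Initially all branches read $w$.

Run planner $k(i)$ on $\Lambda_i$ for $i+1$ steps. Let $x_{i+1}$ be a child of $x_i$ that it reaches with at most half the probability of reaching $x_i$. Choose $n_i>i+1$, larger than all earlier choices, so that the planner sees a label at depth $n_i$ or more with probability at most $2^{-i}$. Obtain $\Lambda_{i+1}$ by making all branches through the other child read $w^{n_i}$. This changes labels only at depth $n_i$ or more.

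The labelings converge to a labeling $\Lambda$ whose only satisfying branch is $\lim_ix_i$. Moreover, $\Lambda$ agrees with $\Lambda_i$ at all depths less than $n_i$. Fix a planner $k$, and let $\rho_i$ be its probability of reaching $x_i$ under $\Lambda$. This sequence is nonincreasing, and
$$\rho_{i+1}\le\tfrac12\rho_i+2^{1-i}\qquad\text{whenever }k(i)=k.$$
Hence $\rho_i\to0$, and planner $k$ has value zero. ∎

Theorem 4 complements the result of [23] that, on finite MDPs, only formulas decided within a bounded horizon admit uniform finite-sample guarantees.

## VI. Case Study

We illustrate the classification analytically, on a system where even a small update of a fully randomized policy fails.

The state is $(x,u,r)$ and the actions are $a=\pm1$. While $x>0$, the dynamics are
$$(x,u,r)\mapsto(x+a,\;u+ar,\;r/2).$$
At $x=0$ the episode ends, with success probability $u$. The initial state is $(20,\frac12,\frac18)$, so $u$ remains in $[\frac14,\frac34]$.

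Let $\pi$ be uniform. Then $x$ is a symmetric random walk and reaches zero almost surely, while $u$ is a bounded martingale. Therefore $V^\pi=u$ and $Q^\pi(\cdot,\pm1)=u\pm r$. Action $+1$ is always strictly better, although the advantages are summable along every path. One update changes the initial value $1/2$ as follows.

| Rule | New probability of $+1$ | New value |
|---|---|---|
| Margin $\delta=0$ | $1$ | $0$ |
| Mixing or clipping, $\kappa=0.2$ | $0.6$ | at most $(2/3)^{20}<3.1\times10^{-4}$ |
| Margin $0<\delta<1/8$ | $1$ if $r>\delta$, otherwise $1/2$ | at least $5/8$ |
| Natural policy gradient | $(1+\tanh\lambda r)/2$ | at least $\frac12+\frac18\tanh\frac\lambda8$ |
| Resampling | $(1+r)/2$ | at least $\frac12+\frac1{64}$ |

The first two rows follow from the probability that a biased walk reaches zero. The last three follow from soundness, which implies $V^{\pi^+}(s)\ge\sum_a\pi^+(a|s)Q^\pi(s,a)$. The unsound rules pay a fixed Hellinger cost at every step for a vanishing gain. The sound rules have summable costs, as (4) requires.

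## VII. Conclusion

For finite action sets, we characterized the state-by-state updates for which policy improvement holds without discounting. The gain must be nonnegative and, at values bounded away from zero, the squared Hellinger step must be bounded by the gain in a convex potential. This condition is sufficient for all LTL objectives on measurable state spaces and necessary already for countable reachability. It also characterizes bounded slowdown in finite reachability MDPs. Bounded-sample rules satisfy it whenever they improve in Bernoulli bandits. They give monotone model-free convergence for sc-LTL, which is exactly the part of LTL on which simulator-based convergence over countable MDPs is possible.
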